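# LOSS OF ALMOST PERIODICITY FOR AFFINE EVOLUTION VARIATIONAL INEQUALITIES UNDER TWO-FREQUENCY LOADS

Claude

*Autonomous unpublished manuscript*

The evolution variational inequality $u'+Lu+N_K(u)\ni f(t)$, with a constant monotone matrix $L$ and a fixed polyhedron $K$, is studied under almost periodic loads. For every polyhedron of dimension at least ten that has a face of codimension two, a skew-symmetric $L$ and a quasiperiodic load with two frequencies are constructed with the following property. One bounded solution is the sum of a quasiperiodic solution and a term of constant nonzero norm whose Fourier averages all tend to zero. As a consequence, the solutions starting in a nonempty relatively open subset of $K$ are not asymptotically almost periodic, even in mean square. A question of Haraux therefore has a negative answer already for affine variational inequalities with two unilateral constraints. The load is infinitely differentiable in time, but its frequency ratio is specially chosen, and as a function on the torus it is only shown to be continuous.

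## 1. Introduction

A basic question about a variational inequality with varying data is whether its steady response is determined continuously by those data. For a single inequality, Dafermos [5] studied the dependence of the solution on a parameter. Verma [17] introduced a system of two coupled inequalities, and Liu et al. [12] considered a parametric version with two different right-hand sides $f$ and $g$. Their system describes the steady state of a time-stepping scheme to which the loads $f$ and $g$ are applied in turn. Under conditions that imply strong monotonicity, they proved that this state exists, is unique, and depends continuously on the parameter.

It is natural to ask what remains when the operator is only monotone and the loads follow an almost periodic schedule. The parameter is then the phase of the load, and a response that depends continuously on this phase, and possibly on further phases of its own, is almost periodic. In continuous time this leads to a question raised by Haraux in 1977 [9, Problem 1.1]: if $M$ is maximal monotone and $f$ is almost periodic, is every precompact solution of $u'+Mu\ni f(t)$ asymptotically almost periodic?

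Dafermos and Slemrod [4] treated the autonomous case. Haraux gave positive answers for periodic loads [7] and in the plane [8]. He also settled the cases of linear operators, of subdifferentials, and of some sums of a linear operator and a subdifferential; see [9]. The counterexample in [7] uses an operator that depends on time. A positive answer in all finite dimensions was stated in [11], but a mistake in its proof is pointed out in [9].

This paper concerns sums of a linear operator and a subdifferential, and in fact their simplest nonsmooth instance: a skew-symmetric matrix plus the normal cone of a polyhedron. Such operators govern linear complementarity systems and circuits with ideal diodes [3, 10]. We prove that the answer is negative in this class, for a suitable matrix, over every polyhedron of dimension at least ten other than an affine subspace, a half-space, or a slab. Two frequencies suffice, which is the least possible number by [7]. Moreover, the response contains a component of constant norm that is orthogonal in the mean to every almost periodic function. The load is smooth in time and continuous in its phases, and its frequency ratio comes out of the construction.

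The mechanism is as follows. Releasing one constraint for a prescribed time applies a fixed unitary matrix to an amplitude in $\mathbb C^2$, with no loss of energy. The change of load needed to choose between releasing and holding is proportional to the component of the amplitude seen by that constraint. We arrange for this component to vanish at the phases where the choice changes. A continuous load then imposes a discontinuous switching rule.

Several tools are adapted from earlier work. Rules with two discontinuities over a specially chosen rotation were used by Veech [16], and the successive approximation follows Anosov and Katok [1]. The inducing procedure is of the type introduced by Rauzy [14]. Large powers of a matrix are used to approximate elements of its centralizer, as in Goldman [6]. Lemma 3.3 uses a divisibility argument like that of Świerczkowski [15], and the Fourier estimate is in the spirit of matrix Riesz products [13].

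## 2. Preliminaries

Let $H=\mathbb R^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $L:H\to H$ be linear and monotone, let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous, and let the *load* $f:\mathbb R\to H$ be continuous. We seek a continuous $u:[0,\infty)\to H$, locally absolutely continuous on $(0,\infty)$, such that

$$u'(t)+Lu(t)+\partial\varphi(u(t))\ni f(t)\quad\text{for almost all }t>0. \tag{2.1}$$

If $\varphi$ is the indicator function of a closed convex set $K$, then $\partial\varphi$ is the normal cone mapping $N_K$, and (2.1) becomes the *affine evolution variational inequality*

$$u(t)\in K,\qquad \langle u'(t)+Lu(t)-f(t),\,v-u(t)\rangle\ge0\quad\forall v\in K. \tag{2.2}$$

If $K=\mathbb R^{d-2}\times\mathbb R_+^2$, then (2.2) is a linear complementarity system with two constraints.

Two semi-implicit Euler steps for (2.1), of lengths $\beta,\rho$ and with constant loads $g,f$, lead from $x$ to $y$ and back to $x$ exactly when

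$$\begin{aligned}0&\in\rho(Ly-f)+x-y+\rho\,\partial\varphi(x),\\ 0&\in\beta(Lx-g)+y-x+\beta\,\partial\varphi(y).\end{aligned} \tag{2.3}$$

This is the system of Liu et al. [12] with $S-T=L$ and $M=\partial\varphi$.

*Definition 2.1.* Let $v$ be a continuous function with values in $H$.

(1) $v$ is *almost periodic* if it is a uniform limit on $\mathbb R$ of trigonometric polynomials with real frequencies.

(2) $v$ is *quasiperiodic with frequencies* $\omega_1,\omega_2$ if $v(t)=\hat v(\omega_1t,\omega_2t)$ for a continuous function $\hat v$ on $(\mathbb R/\mathbb Z)^2$. Such a function is almost periodic.

(3) $v$ is *asymptotically almost periodic* if it differs from an almost periodic function by a term that tends to $0$ as $t\to+\infty$.

(4) $v$ *has no spectral lines* if, with norms taken in the complexification of $H$,

$$\lim_{T\to\infty}\ \sup_{\omega\in\mathbb R,\ t_0\ge0}\ \Big\|\frac1T\int_{t_0}^{t_0+T}e^{-i\omega t}v(t)\,dt\Big\|=0. \tag{2.4}$$

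*Definition 2.2.* A nonempty face $F$ of a polyhedron $K$ has *codimension two* if $\dim F=\dim K-2$.

A nonempty polyhedron has such a face unless it is its whole affine hull, or a half-space or a slab in that hull.

LEMMA 2.3 [2, Chapter III]. *For each $u_0$ in the closure of the domain of $\varphi$, problem (2.1) has exactly one solution with $u(0)=u_0$. The distance between two solutions with the same load is a nonincreasing function of $t$.*

## 3. Main results

We first show that a fixed ten-dimensional inequality can be made to multiply unitary matrices. We then choose the order of the factors by an inductive algorithm and prove that this order is generated by a rotation of the circle.

Put

$$\begin{gathered}\zeta=e^{2\pi i/3},\qquad m_1=(1,0),\qquad m_2=\big(\tfrac12,\tfrac{\sqrt3}2\big),\\ D=\operatorname{diag}(1,4),\qquad p=\sqrt{28/3}\,(\sqrt2,1),\qquad \psi=\tfrac1{\sqrt3}(1,-\sqrt2).\end{gathered}$$

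Vectors are regarded as columns, and a dot denotes the bilinear product. Thus $p\cdot\psi=0$. For a unit vector $v\in\mathbb C^2$, let $r_v=I+(\zeta-1)vv^*$. This matrix is unitary, and $Xr_vX^{-1}=r_{Xv}$ for every unitary $X$. We abbreviate $r_{m_l}$ to $r_l$.

Let $C\subset\mathbb R^2$ be the cone generated by two linearly independent unit vectors $e_1,e_2$, and define the real matrix $B$ by $Be_l=m_l$. In $H_0=\mathbb C^2\times\mathbb C^2\times\mathbb R^2\cong\mathbb R^{10}$ consider

$$\begin{aligned}z_1'&=iz_1-p_1By,\qquad z_2'=4iz_2-p_2By,\\ y'&+N_C(y)\ni B^{\mathsf T}\operatorname{Re}(p_1z_1+p_2z_2)+f(t).\end{aligned} \tag{3.1}$$

This is (2.2) with $K=\mathbb C^2\times\mathbb C^2\times C$, the load $(0,0,f)$, and the skew-symmetric operator

$$L_0(z_1,z_2,y)=\big(-iz_1+p_1By,\ -4iz_2+p_2By,\ -B^{\mathsf T}\operatorname{Re}(p_1z_1+p_2z_2)\big).$$

For $x\in\mathbb C^2$ put $\Gamma(t)x=(\psi_1e^{it}x,\psi_2e^{4it}x,0)$. The mapping $\Gamma(t)$ is isometric and has period $2\pi$ in $t$.

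LEMMA 3.1. *Let $J=[-2\pi,4\pi]$. There exist*

- *$C^\infty$ functions $d_1,d_2:J\to\mathbb R^2$, equal to one common constant near both ends of $J$;*
- *$C^\infty$ functions $h_0,h_1:J\to\mathbb R$ and continuous functions $q_1,q_2:J\to H_0$, all vanishing near the ends of $J$;*
- *real-linear mappings $\Gamma_1(t),\Gamma_2(t):\mathbb C\to H_0$, continuous in $t$,*

*with the following property. Let $l\in\{1,2\}$, $s\in\{0,1\}$, $\|x\|\le1$, and $|m_l^*x|\le\varepsilon\le1$. Then*

$$u(t)=s\varepsilon q_l(t)+\Gamma(t)x+s\,\Gamma_l(t)(m_l^*x) \tag{3.2}$$

*solves (3.1) on $J$ with $f=d_l+\varepsilon h_se_l$, and*

$$u(-2\pi)=\Gamma(0)x,\qquad u(4\pi)=\Gamma(0)\,r_l^{-s}x. \tag{3.3}$$

*Proof.* Let $\tau=8\pi/3$, so that $e^{iD\tau}=\zeta I$. For $(a,\eta)\in\mathbb C^2\times\mathbb R$ consider

$$a'=iDa-p\eta,\qquad \eta'=\operatorname{Re}(p\cdot a)+h(t). \tag{3.4}$$

Suppose first that $h=0$. Then $(\operatorname{Re}a)''=-(D^2+pp^{\mathsf T})\operatorname{Re}a$. The matrix $D^2+pp^{\mathsf T}$ has trace $45$ and determinant $324$, so its eigenvalues are $9$ and $36$. Hence $\operatorname{Re}a$ has period $2\pi/3$ and mean zero. Since $(\operatorname{Im}a)'=D\operatorname{Re}a$ and $\eta'=p\cdot\operatorname{Re}a$, the whole solution has period $2\pi/3$.

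For $v\in\mathbb C$ let $(a_v,\eta_v)$ be the solution with $h=0$ and initial value $(v\psi,0)$. It is real-linear in $v$ and returns to its initial value at $t=\tau$. As $p\cdot\psi=0$, both $\eta_v$ and $\eta_v'$ vanish at $0$ and at $\tau$.

Next we construct a forced solution of (3.4). Since $\tau>2\pi$, there is a smooth $\chi_0\ge0$ with compact support in $(0,\tau)$ and $\sum_n\chi_0(t+2\pi n)=1$. Put

$$\eta_*(t)=t^2(\tau-t)+\chi_0(t)\,\varpi(t),$$

where $\varpi$ is a real $2\pi$-periodic trigonometric polynomial. Choose its coefficients at the frequencies $\pm1,\pm4$ so that

$$\int_0^\tau\eta_*(t)e^{-it}\,dt=\int_0^\tau\eta_*(t)e^{-4it}\,dt=0.$$

The constant term of $\varpi$ does not affect these integrals, and we take it so large that $\varpi\ge0$. Define

$$a_*(t)=-\int_0^te^{iD(t-t')}p\,\eta_*(t')\,dt',\qquad h=\eta_*'-\operatorname{Re}(p\cdot a_*).$$

Then $(a_*,\eta_*)$ solves (3.4) and vanishes at $0$ and $\tau$. Moreover $h(0)=0$, $h'(0)>0$, and $h(\tau)<0$.

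Let $J_0=[-1,\tau+1]$. Extend $h$ to a smooth function $h_1$ on $J$ that is negative on $J_0\setminus[0,\tau]$, and let $h_0$ be a smooth function that is negative on $J_0$. Both are taken to vanish near the ends of $J$. The function $p\cdot e^{iDt}\psi$ is smooth and vanishes at $0$. After multiplying $a_*,\eta_*,h_0,h_1$ by one large constant, we therefore have

$$\begin{aligned}|\eta_v|&\le|v|\,\eta_*&&\text{on }[0,\tau],\\ h_0(t)&\le-|p\cdot e^{iDt}\psi|&&\text{on }J_0,\\ h_1(t)&\le-|p\cdot e^{iDt}\psi|&&\text{on }J_0\setminus[0,\tau].\end{aligned} \tag{3.5}$$

Now write $x=vm_l+x^\perp$, where $v=m_l^*x$. If $s=0$, put $u(t)=\Gamma(t)x$. If $s=1$, let $(a,\eta)=(a_v,\eta_v)+\varepsilon(a_*,\eta_*)$ and put

$$u(t)=\begin{cases}\Gamma(t)x,&t\le0,\\ \Gamma(t)x^\perp+\big(a_1(t)m_l,\ a_2(t)m_l,\ \eta(t)e_l\big),&0\le t\le\tau,\\ \Gamma(t)\,r_l^{-1}x,&t\ge\tau.\end{cases}$$

The pieces agree at $0$. They agree at $\tau$ because $e^{iD\tau}=\zeta I$ and $r_l^{-1}x=\bar\zeta vm_l+x^\perp$. Thus $u=(z_1,z_2,y)$ is Lipschitz continuous, has the form (3.2), and satisfies (3.3) and the two differential equations in (3.1). By (3.5) and $|v|\le\varepsilon$ we have $\eta\ge0$, so $y\in C$.

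It remains to verify the inclusion. Put

$$\xi_0=\varepsilon h_se_l+B^{\mathsf T}\operatorname{Re}(p_1z_1+p_2z_2)-y'.$$

There is a constant $R$, independent of $l,s,x,\varepsilon$, such that $\|\xi_0\|\le R$ almost everywhere. If $s=1$ and $0<t<\tau$, then $\langle\xi_0,e_l\rangle=0$ by (3.4). At almost all other points of $J_0$, (3.5) gives

$$\langle\xi_0,e_l\rangle\le\varepsilon h_s(t)+|v|\,|p\cdot e^{iDt}\psi|\le0.$$

Let $e^1,e^2$ be the basis dual to $e_1,e_2$. Take a smooth $\chi:J\to[0,1]$ that is supported in $J_0$ and equals $1$ on $[0,\tau]$, and set

$$d_l(t)=-R(e^1+e^2)+R\chi(t)e^l.$$

Then $\xi=d_l+\xi_0$ satisfies $\langle\xi,e_1\rangle\le0$, $\langle\xi,e_2\rangle\le0$, and $\langle\xi,y\rangle=0$ almost everywhere on $J$. This says that $\xi\in N_C(y)$, as required. $\square$

*Remark 3.2.* The loads for $s=0$ and $s=1$ differ by $O(\varepsilon)$. A continuously varying load can therefore change the value of $s$, provided that $m_l^*x$ tends to zero where the change takes place.

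We encode the choices of $s$ by finite words in the letters $0$ and $1$. The length of a word $A$ is denoted by $|A|$, and products of words are concatenations. Associate unitary matrices with words by

$$[0]=r_1r_2,\qquad[1]=r_1^2r_2,\qquad[AA']=[A][A'],$$

the empty word corresponding to $I$.

LEMMA 3.3. *If $A$ is a nonempty word, then $m_1$ is not an eigenvector of $[A]$. In particular, no positive power of $[A]$ is scalar.*

*Proof.* Use coordinates $x=x_1m_1+x_2m_2$. The matrix $r_l^n$ changes only $x_l$, replacing it by

$$\zeta^nx_l+\tfrac12(\zeta^n-1)x_{3-l}.$$

The vector $[A]m_1$ is obtained from $m_1$ by applying such factors with $n\in\{1,2\}$ and $l=2,1,2,1,\dots$ in turn.

We claim that after $N$ factors both $2^Nx_1$ and $2^Nx_2$ lie in $\mathbb Z[\zeta]$, and that the one changed last does not lie in $2\mathbb Z[\zeta]$. This holds for $N=0$ if $x_1$ is counted as changed last. At the next step, $2^{N+1}x_l$ becomes congruent to $(\zeta^n-1)2^Nx_{3-l}$ modulo $2$. The number $\zeta^n-1$ is invertible modulo $2$ because $|\zeta^n-1|^2=3$, and the claim follows.

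Hence $x_2\ne0$ after the last factor $r_2$, and the final factor does not change $x_2$. The second assertion follows by applying the first to $A^n$. $\square$

For a unitary $2\times2$ matrix $X$ put $\delta(X)=|X_{21}|$, the distance from $Xm_1$ to $\mathbb Cm_1$. Then

$$\delta(X^{-1})=\delta(X),\qquad\delta(XY)\le\delta(X)+\delta(Y). \tag{3.6}$$

If $X$ is not scalar, put $\Delta(X)=2|\Pi_{21}|$, where $\Pi$ is either spectral projection of $X$. The function $\Delta$ is continuous on the nonscalar unitary matrices and takes equal values at commuting ones. Also $\Delta(r_1)=0$, and

$$\delta(X^n)\le\Delta(X)\le1\quad\forall n\in\mathbb Z. \tag{3.7}$$

For a word $A$ we write $\delta(A)$ and $\Delta(A)$ for $\delta([A])$ and $\Delta([A])$.

*Algorithm 3.4.* Let $U_0,V_0,P_0$ be empty words. Given $U_k,V_k,P_k$, put

$$E_k=U_k1V_k,\qquad F_k=U_k0V_k,\qquad W_k=F_kP_k,$$

and let $G_k$ be $E_k$ with its first letter replaced by $0$. Let $\kappa_k$ be the distance between the spectra of $[E_k]$ and $[F_k]$. Set

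$$U_{k+1}=E_k^{b_k}U_k,\qquad V_{k+1}=V_kF_k^{c_k-1}P_k,\qquad P_{k+1}=E_k^{b_k}F_k^{c_k-1}P_k,$$

where the integers $b_k,c_k\ge3$ are chosen so that

$$\delta(U_{k+1})<2^{-k-1},\qquad\Delta(E_{k+1})<2^{-k-1},\qquad\Delta(F_{k+1})<\Delta(E_k)+2^{-k}, \tag{3.8}$$

$$\max\{b_k,c_k\}+3+\frac4{\kappa_k}\le\frac34(b_k+c_k-1). \tag{3.9}$$

For any choice of the integers, we have $E_{k+1}=E_kP_{k+1}$. Hence each $E_k$ begins with $1$, and $G_{k+1}=G_kP_{k+1}$. Induction now gives

$$F_kP_k=P_kG_k,\qquad F_{k+1}=E_k^{b_k}F_k^{c_k}P_k=P_{k+1}G_k. \tag{3.10}$$

Indeed, the first identity is clear for $k=0$ and implies the second. The second then yields $F_{k+1}P_{k+1}=P_{k+1}G_kP_{k+1}=P_{k+1}G_{k+1}$. We also have $|E_k|=|F_k|\le|W_k|\le2|E_k|$ and

$$\begin{aligned}E_{k+1}&=E_k^{b_k+1}F_k^{c_k-2}W_k,&F_{k+1}&=E_k^{b_k}F_k^{c_k-1}W_k,\\ P_{k+1}&=E_k^{b_k}F_k^{c_k-2}W_k,&W_{k+1}&=F_{k+1}P_{k+1}.\end{aligned} \tag{3.11}$$

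LEMMA 3.5. *At each step of Algorithm 3.4 one has $\kappa_k>0$, and there exist integers $b_k,c_k\ge3$ satisfying (3.8) and (3.9).*

*Proof.* In this proof $E,F,G,P,U$ denote the matrices of the corresponding words at step $k$. Put $v=Um_1$ and $w=Pm_1$. From $[1]=r_1[0]$ and (3.10) we obtain

$$E=r_1G=r_vF,\qquad F=PGP^{-1}. \tag{3.12}$$

Suppose that $E\xi=\mu\xi$ and $F\xi'=\mu\xi'$ for unit vectors $\xi,\xi'$. Since $E$ is unitary, $\xi^*E=\mu\xi^*$, and so

$$0=\xi^*(E-F)\xi'=(\zeta-1)\mu\,(\xi^*v)(v^*\xi').$$

Thus $v$ is orthogonal to an eigenvector of $E$ or of $F$, and is therefore itself an eigenvector of that matrix. Then $m_1$ is an eigenvector of $U^{-1}EU=[1V_kU_k]$ or of $U^{-1}FU=[0V_kU_k]$. This contradicts Lemma 3.3, so $\kappa_k>0$.

By (3.12),

$$\begin{gathered}\operatorname{tr}(r_1^{-1}E)=\operatorname{tr}G=\operatorname{tr}F=\operatorname{tr}(r_v^{-1}E),\\ \operatorname{tr}(r_vF)=\operatorname{tr}(r_1G)=\operatorname{tr}(r_wF).\end{gathered}$$

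Consequently $m_1^*Em_1=v^*Ev$ and $v^*Fv=w^*Fw$. For a nonscalar unitary $X$ and a unit vector $\xi$, the number $\xi^*X\xi$ determines the moduli of the coordinates of $\xi$ in an orthonormal eigenbasis of $X$. Let $\mathcal T_E$ and $\mathcal T_F$ be the groups of unitary matrices commuting with $E$ and with $F$. It follows that there are $X_*\in\mathcal T_E$ and $Y_*\in\mathcal T_F$ with

$$X_*v=m_1,\qquad Y_*w=v.$$

The matrix $Z=X_*Y_*P$ fixes $m_1$. It also commutes with $G$, because

$$ZG=X_*Y_*FP=X_*r_v^{-1}EY_*P=r_1^{-1}EX_*Y_*P=GZ.$$

Hence $Z$ fixes $Gm_1$ as well. The vectors $m_1$ and $Gm_1$ are independent by Lemma 3.3, so

$$X_*Y_*P=I. \tag{3.13}$$

With $X=E^{b_k}$ and $Y=F^{c_k}$, the matrices occurring in (3.8) are

$$[U_{k+1}]=XU,\qquad[E_{k+1}]=r_{Xv}XYP,\qquad[F_{k+1}]=XYP.$$

We may thus regard (3.8), together with the requirement that the last two matrices be nonscalar, as a condition on $(X,Y)\in\mathcal T_E\times\mathcal T_F$. This condition is open, and it is unchanged when $X$ or $Y$ is multiplied by a scalar of modulus one.

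The condition holds for $X=X_0X_*$ and $Y=Y_*$, where $X_0\in\mathcal T_E$ is nonscalar and sufficiently close to $I$. Indeed, (3.13) then gives

$$XUm_1=X_0m_1,\qquad r_{Xv}XYP=X_0r_1,\qquad XYP=X_0.$$

Here $\delta(X_0)$ and $\Delta(X_0r_1)$ tend to $0$ as $X_0\to I$, while $\Delta(X_0)=\Delta(E)$.

The condition therefore holds on a product $O_E\times O_F$ of nonempty open sets invariant under scalars of modulus one. By Lemma 3.3, the ratio of the eigenvalues of $E$ is not a root of unity, and the same is true of $F$. Hence the sets $\{b\ge1:E^b\in O_E\}$ and $\{c\ge1:F^c\in O_F\}$ are infinite with bounded gaps. We can choose $b_k,c_k$ in these sets arbitrarily large with bounded difference, and then (3.9) holds too. $\square$

Fix one run of the algorithm. Given $\alpha,\gamma\in(0,1)$, let $s:\mathbb R/\mathbb Z\to\{0,1\}$ be the characteristic function of $[0,\gamma)$. If the orbit of a point $\sigma$ of an interval $I$ under rotation by $\alpha$ first returns to $I$ after $n\ge1$ steps, we call

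$$s(\sigma)\,s(\sigma+\alpha)\cdots s(\sigma+(n-1)\alpha)$$

the *return word* of $\sigma$ for $I$.

LEMMA 3.6. *There exist positive numbers $\ell_k,\theta_k,\gamma_k$ with $\theta_k+\gamma_k<\ell_k$, $\ell_0=1$, and $\ell_k\downarrow0$, such that $\alpha=\theta_0$ is irrational and, with $\gamma=\gamma_0$ and $I_k=[0,\ell_k)$, the following statements hold for all $k$:*

(a) *modulo $1$, one has $|E_k|\alpha\equiv\theta_k$, $|P_k|\alpha\equiv-\ell_k$, and $|U_k|\alpha\equiv\gamma-\gamma_k$;*

(b) *the return word for $I_k$ is $E_k$ on $[0,\gamma_k)$, $F_k$ on $[\gamma_k,\ell_k-\theta_k)$, and $W_k$ on $[\ell_k-\theta_k,\ell_k)$;*

(c) *the visits to $I_k$ divide the return words for $I_{k+1}$ as in (3.11).*

*Proof.* Consider the relations

$$\theta_k=\ell_{k+1}+\theta_{k+1},\qquad\gamma_k=b_k\theta_k+\gamma_{k+1},\qquad\ell_k=(b_k+c_k)\theta_k-\theta_{k+1}. \tag{3.14}$$

They define an invertible linear mapping from the triple with index $k+1$ to the triple with index $k$. Since

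$$\ell_k-\theta_k-\gamma_k=(c_k-2)\theta_k+\ell_{k+1}-\gamma_{k+1},$$

this mapping sends each nonzero point of the cone $\{\theta\ge0,\ \gamma\ge0,\ \theta+\gamma\le\ell\}$ into the interior of that cone. The images of the cone under the successive compositions meet the plane $\ell_0=1$ in a decreasing sequence of nonempty compact sets. A common point of these sets gives a solution of (3.14) with every triple in the interior of the cone. As $\ell_{k+1}<\theta_k<\gamma_k$, we have $\ell_k>2\ell_{k+1}$, so $\ell_k\downarrow0$.

Statement (a) is clear for $k=0$. It follows by induction from (3.14) and

$$\begin{gathered}|E_{k+1}|=(b_k+c_k)|E_k|+|P_k|,\qquad|P_{k+1}|=|E_{k+1}|-|E_k|,\\ |U_{k+1}|=b_k|E_k|+|U_k|.\end{gathered}$$

Since $0<\theta_k\to0$, it also shows that $\alpha$ is irrational.

Statement (b) is clear for $k=0$. Assume it for $k$. By (a), the first return mapping of $I_k$ is addition of $\theta_k$ modulo $\ell_k$. Let $\sigma\in[0,\theta_k)$ and follow the points $\sigma+n\theta_k$, $n\ge0$.

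These points lie in $[0,\gamma_k)$ for $n<b_k$, for $n=b_k$ exactly when $\sigma<\gamma_{k+1}$, and for no larger $n$. Since

$$\ell_k-\theta_k=(b_k+c_k-2)\theta_k+\ell_{k+1},$$

they reach $[\ell_k-\theta_k,\ell_k)$ at $n=b_k+c_k-1$ if $\sigma<\ell_{k+1}$, and one step earlier otherwise. By (3.11), the return word for $[0,\theta_k)$ is therefore

$$E_{k+1}\text{ on }[0,\gamma_{k+1}),\qquad F_{k+1}\text{ on }[\gamma_{k+1},\ell_{k+1}),\qquad P_{k+1}\text{ on }[\ell_{k+1},\theta_k).$$

The point of return is $\sigma+\theta_{k+1}$ in the first two cases and $\sigma-\ell_{k+1}\in I_{k+1}$ in the third. A point of $I_{k+1}$ is thus back in $I_{k+1}$ after $E_{k+1}$ or $F_{k+1}$, unless $\sigma\ge\ell_{k+1}-\theta_{k+1}$. In that case it is back after $F_{k+1}P_{k+1}=W_{k+1}$. This proves (b) for $k+1$, and also (c). $\square$

For $j\ge0$ put $s_j=s(j\alpha)$ and $Q_j=[s_0s_1\cdots s_{j-1}]$.

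LEMMA 3.7. *The matrices $Q_j$ have the following properties:*

(a) *there is a continuous $\varepsilon:\mathbb R/\mathbb Z\to[0,1]$ such that $\varepsilon(0)=\varepsilon(\gamma)=0$ and $\delta(Q_j)\le\varepsilon(j\alpha)$ for all $j\ge0$;*

(b) *$\displaystyle\lim_{n\to\infty}\ \sup_{|z|=1,\ j_0\ge0}\ \frac1n\Big\|\sum_{j=j_0}^{j_0+n-1}z^jQ_j\Big\|=0$.*

*Proof.* By (3.7) and (3.8), $\Delta(E_k)\le2^{-k}$ and $\Delta(F_k)\le4\cdot2^{-k}$. Since $[E_k]=r_1[G_k]$ and $r_1$ is diagonal, $\delta(G_k)=\delta(E_k)$. By (3.6) and (3.10),

$$\delta(P_{k+1})\le\delta(F_{k+1})+\delta(G_k)\le6\cdot2^{-k-1}.$$

With $\delta_k=6\cdot2^{-k}$, we conclude that

$$\delta(E_k^n),\ \delta(F_k^n),\ \delta(G_k),\ \delta(P_k),\ \delta(U_k)\le\delta_k\quad\forall n\ge0. \tag{3.15}$$

Suppose first that $j\alpha\in I_k$. For $\nu\ge k$ let $j_\nu$ be the last time not exceeding $j$ at which the orbit of $0$ visits $I_\nu$. Then $j_k=j$, and $j_\nu=0$ for large $\nu$. By Lemma 3.6(c), the word read from time $j_{\nu+1}$ to time $j_\nu$ is an initial part of one of the factorizations (3.11). It is thus a product of at most six factors, each equal to $P_\nu$ or to a power of $E_\nu$ or $F_\nu$. Hence

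$$\delta(Q_j)\le\sum_{\nu\ge k}6\delta_\nu=12\delta_k. \tag{3.16}$$

Suppose next that $j\alpha\in[-\theta_k,0)$ modulo $1$. By Lemma 3.6(a), this point is reached in $|P_k|$ steps from a point of $[\ell_k-\theta_k,\ell_k)$, whose return word is $W_k=P_kG_k$. So the orbit of $j\alpha$ reads $G_k$ and then lies in $I_k$. By (3.6), (3.15), and (3.16), $\delta(Q_j)\le13\delta_k$.

Suppose finally that $j\alpha\in\gamma-\gamma_k+[0,\ell_k-\theta_k)$, which is a neighborhood of $\gamma$. This point is reached in $|U_k|$ steps from a point whose return word is $E_k$ or $F_k$. Write that word as $U_kA$. Then $\delta(A)\le2\delta_k$, and the orbit of $j\alpha$ reads $A$ and then lies in $I_k$. Therefore $\delta(Q_j)\le14\delta_k$.

These three cases cover a neighborhood of $\{0,\gamma\}$. The nondecreasing function

$$\Omega(r)=\sup\{\delta(Q_j):\operatorname{dist}(j\alpha,\{0,\gamma\})\le r\}$$

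consequently tends to $0$ with $r$. Assertion (a) holds with

$$\varepsilon(\sigma)=\int_1^2\Omega\big(t\operatorname{dist}(\sigma,\{0,\gamma\})\big)\,dt.$$

To prove (b), fix $z$ with $|z|=1$. For a word $A$ put $\Sigma_A=\sum_{j=0}^{|A|-1}z^j[A_{(j)}]$, where $A_{(j)}$ consists of the first $j$ letters of $A$. Then

$$\Sigma_{AA'}=\Sigma_A+z^{|A|}[A]\,\Sigma_{A'},\qquad\Sigma_{A^n}=\sum_{\nu=0}^{n-1}\big(z^{|A|}[A]\big)^\nu\,\Sigma_A. \tag{3.17}$$

We show by induction that

$$\|\Sigma_A\|\le(3/4)^k|A|\qquad\text{for }A\in\{E_k,F_k,W_k\}. \tag{3.18}$$

This is trivial for $k=0$. Assume it for $k$, and let $N=|E_k|=|F_k|$. The number $z^{-N}$ is at distance at least $\kappa_k/2$ from the spectrum of one of $[E_k]$ and $[F_k]$. For that matrix, the geometric sum in (3.17) has norm at most $4/\kappa_k$ for every $n$. For $A\in\{E_{k+1},F_{k+1},P_{k+1}\}$, (3.11) and (3.9) therefore give

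$$\|\Sigma_A\|\le\Big(\frac34\Big)^kN\Big(\max\{b_k,c_k\}+3+\frac4{\kappa_k}\Big)\le\Big(\frac34\Big)^{k+1}N(b_k+c_k-1)\le\Big(\frac34\Big)^{k+1}|A|.$$

The bound for $W_{k+1}=F_{k+1}P_{k+1}$ follows by addition.

The sequence $s_0s_1\cdots$ is a concatenation of the words $E_k,F_k,W_k$. By (3.18), the sum in (b) has norm at most $(3/4)^kn+4|E_k|$. Since $k$ is arbitrary and this bound does not depend on $z$ or $j_0$, (b) follows. $\square$

THEOREM 3.8. *Let $K\subset\mathbb R^d$ be a polyhedron of dimension at least $10$ that has a face of codimension two. Then there exist a skew-symmetric matrix $L$, an irrational number $\alpha$, a load $f\in C^\infty(\mathbb R;\mathbb R^d)$, a number $r>0$, and bounded solutions $\bar u,\tilde u$ of (2.2) such that:*

(a) *$f$, all derivatives of $f$, and $\bar u$ are quasiperiodic with frequencies $1/(18\pi)$ and $\alpha/(18\pi)$;*

(b) *$\|\tilde u(t)-\bar u(t)\|=r$ for all $t\ge0$;*

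(c) *$\tilde u-\bar u$ has no spectral lines;*

(d) *every solution $u$ with $\|u(0)-\tilde u(0)\|<r$ is bounded and satisfies*

$$\liminf_{T\to\infty}\Big(\frac1T\int_0^T\|u(t)-v(t)\|^2dt\Big)^{1/2}\ge r-\|u(0)-\tilde u(0)\|>0 \tag{3.19}$$

*for every almost periodic function $v$. In particular, $u$ is not asymptotically almost periodic.*

*Proof.* We first prove (a)–(c) for the system (3.1). Let $\alpha$, $s$, and $\varepsilon$ be as in Lemmas 3.6 and 3.7, and let $T_0=18\pi$.

For $\sigma\in\mathbb R/\mathbb Z$, define a load $\Phi(\cdot,\sigma)$ on $[0,T_0]$ by placing three loads from Lemma 3.1 one after another. Their parameters $(l,s,\varepsilon)$ are

$$(1,s(\sigma),\varepsilon(\sigma)),\qquad(1,1,1),\qquad(2,1,1).$$

The function $\varepsilon$ vanishes at both discontinuities of $s$. Hence $\Phi$ and all its derivatives in $t$ are jointly continuous. Near $t=0$ and $t=T_0$, $\Phi$ equals one constant independent of $\sigma$. Put

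$$f(jT_0+t)=\Phi(t,j\alpha)\qquad(j\in\mathbb Z,\ 0\le t\le T_0).$$

Then $f$ is of class $C^\infty$. The formula

$$\hat f(\lambda_1,\lambda_2)=\Phi(T_0\lambda_1,\lambda_2-\alpha\lambda_1)\qquad(0\le\lambda_1\le1)$$

defines a continuous function on $(\mathbb R/\mathbb Z)^2$, and $f(t)=\hat f(t/T_0,\alpha t/T_0)$. The same reasoning applies to the derivatives of $f$.

Let $\bar u$ be the solution starting at $0$. By Lemma 3.1 with $x=0$, on the $j$th period it consists of translates of $s(j\alpha)\varepsilon(j\alpha)q_1$, $q_1$, and $q_2$. The product $s\varepsilon$ is continuous and the $q_l$ vanish near the ends of $J$. So $\bar u$ is quasiperiodic for the same reason as $f$, and (a) holds.

Let $x_0=(0,1)$ and $x_j=Q_j^{-1}x_0$. By Lemma 3.7(a),

$$\|x_j\|=1,\qquad|m_1^*x_j|=\delta(Q_j)\le\varepsilon(j\alpha),\qquad x_{j+1}=r_2^{-1}r_1^{-1}r_1^{-s_j}x_j.$$

Let $\tilde u$ be the solution starting at $\Gamma(0)x_0$. Lemma 3.1 applies successively on each third of each period, and gives $\tilde u(jT_0)=\Gamma(0)x_j$. The norm of $w=\tilde u-\bar u$ is nonincreasing and equals $1$ at every time $jT_0$. This proves (b) with $r=1$.

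The amplitudes at the two intermediate times of the $j$th period are $r_1r_2x_{j+1}$ and $r_2x_{j+1}$. Moreover, $r_1r_2x_{j+1}=r_1^{-s_j}x_j$ implies

$$s_j\,m_1^*x_j=(\bar\zeta-1)^{-1}\,m_1^*(r_1r_2x_{j+1}-x_j).$$

Substituting into (3.2), we obtain

$$w(jT_0+t)=\Lambda_0(t)x_j+\Lambda_1(t)x_{j+1}\qquad(0\le t<T_0), \tag{3.20}$$

where $\Lambda_0(t),\Lambda_1(t)$ are uniformly bounded real-linear mappings that do not depend on $j$.

Since $x_j=Q_j^*x_0$, Lemma 3.7(b) shows that the sums of $z^jx_j$ and of $z^j\overline{x_j}$ over $n$ consecutive indices are $o(n)$, uniformly in $|z|=1$ and in the first index. The same then holds for $z^j\operatorname{Re}x_j$ and $z^j\operatorname{Im}x_j$. Taking $z=e^{-i\omega T_0}$ and using (3.20), we find that the integral of $e^{-i\omega t}w(t)$ over $n$ consecutive periods is $o(n)$, uniformly in $\omega$ and in the first period. The incomplete periods at the ends of an arbitrary interval contribute at most $2T_0$. This proves (c).

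Now let $K$ be as in the statement. Let $x^0$ be a relative interior point of a face of codimension two, and let $Y$ be the linear subspace parallel to that face. Near $x^0$, the set $K$ coincides with $x^0+(Y\oplus C)$, where $C\subset Y^\perp$ is a two-dimensional pointed polyhedral cone.

Since $\dim Y\ge8$, we may identify an eight-dimensional subspace of $Y$ isometrically with $\mathbb C^2\times\mathbb C^2$, and the span of $C$ with $\mathbb R^2$. This embeds $H_0$ in $\mathbb R^d$. Let $L$ equal $L_0$ on $H_0$ and vanish on $H_0^\perp$.

If $u=(z_1,z_2,y)$ is a bounded solution of (3.1) and $r>0$ is small enough, then

$$x^0+ru\in K,\qquad\{(0,0)\}\times N_C(y)\subset N_K(x^0+ru).$$

Thus $x^0+ru$ solves (2.2) with the load $Lx^0+r(0,0,f)$. Applying this to the two solutions constructed above gives (a)–(c) for $K$.

Finally, let $v$ be almost periodic and again write $w=\tilde u-\bar u$. The function $\bar u-v$ is a uniform limit of trigonometric polynomials, so (c) gives

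$$\frac1T\int_0^T\langle w,\bar u-v\rangle\,dt\longrightarrow0.$$

By (b), $\|\tilde u-v\|^2\ge r^2+2\langle w,\bar u-v\rangle$. This proves (3.19) for $u=\tilde u$. For any other solution, Lemma 2.3 gives $\|u(t)-\tilde u(t)\|\le\|u(0)-\tilde u(0)\|$, and (d) follows from the triangle inequality in $L^2(0,T)$. $\square$

The same construction applies when the constraints are replaced by dry friction.

THEOREM 3.9. *Let $d\ge10$ and $\varphi(x)=|x_1|+\dots+|x_d|$. Then the conclusions of Theorem 3.8 hold with problem (2.1) in place of (2.2).*

*Proof.* Apply Theorem 3.8 to $K=\mathbb R_+^d$. The normal vectors $\xi(t)$ belonging to $\bar u$ and $\tilde u$ are bounded by a constant times $r$, so we may take $r$ small enough that $\|\xi(t)\|\le2$. Let $\mathbf 1=(1,\dots,1)$. If $x\in\mathbb R_+^d$, $\xi\in N_K(x)$, and $\|\xi\|\le2$, then $\mathbf 1+\xi\in\partial\varphi(x)$. Hence $\bar u$ and $\tilde u$ solve (2.1) with the load $f+\mathbf 1$. Assertions (a)–(c) are unchanged, and (d) follows from them and Lemma 2.3 as before. $\square$

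*Remark 3.10.* Theorem 3.8 covers every polytope and every orthant of dimension at least ten, as well as $\mathbb R^8\times\mathbb R_+^2$. By the results of Haraux [7, 9], none of its three ingredients can be removed. Every bounded solution of (2.2) with an almost periodic load is asymptotically almost periodic if there is no constraint, if the monotone matrix $L$ is symmetric, or if the load is periodic.

*Remark 3.11.* We do not claim that ten is the smallest possible dimension, and we have not decided the case of a half-space or a slab. Nor does the construction show whether a fixed polyhedral inequality can behave in this way under a load that is smooth on the torus, such as a trigonometric polynomial.
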